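# Exact deblurring under dense impulse noise: a sharp threshold for nonconvex TV models and global convergence of the proximal MM method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total variation (TV) deblurring with a concave data-fidelity term when each pixel of the blurred image is replaced by an impulse with probability $p$. For every admissible fidelity and every impulse distribution we identify a critical density $p^*$. If $p<p^*$ and the resolution is high enough, a piecewise constant image with disjoint smooth edges is, with high probability, the only stationary point of the nonconvex model. The inexact proximal majorization-minimization (MM) method then converges linearly to it from every feasible starting point. If $p>p^*$, some of these images have spurious local minimizers for every regularization parameter. The results cover the average blur and the windowed Gaussian blur. Under random-valued noise, $p^*$ equals $1/2$ for the $\ell_1$ fidelity, is below $0.783$ and $0.854$ for the logarithmic and Geman fidelities, and can be arbitrarily close to $1$ for the exponential fidelity.

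## 1 Introduction

Deblurring under impulse noise asks for an image $\widehat x$, with gray levels in $[0,1]$, given the data

$$
b_P=\begin{cases}(\mathcal A\widehat x)_P&\text{with probability }1-p,\\ \xi_P&\text{with probability }p.\end{cases}\tag{1.1}
$$

Here $P$ runs over the observed pixels, $\mathcal A$ is a blur operator, the impulses $\xi_P$ have a law $\pi$ on $[0,1]$, and all random choices are independent. The corrupted positions are unknown. The uniform law gives random-valued noise, and $\pi=\frac12(\delta_0+\delta_1)$ gives salt-and-pepper noise.

The classical approach combines TV with the $\ell_1$ data-fidelity term [16, 21]. Its performance deteriorates at high densities, which has led to many models with nonconvex fidelities [12, 17, 22, 23, 24]. We consider the deblurring model of Li, Pan and Zeng [12],

$$
\min_{x\in\Lambda}\ \Theta(x):=\sum_{P}\theta\big(|(\mathcal Ax-b)_P|\big)+\nu\,\mathrm{TV}(x).\tag{1.2}
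$$

Here $\Lambda$ is the set of images with values in $[0,1]$, $\nu\ge0$, and TV is the anisotropic total variation. The following assumption is in force throughout.

**Assumption 1.** The function $\theta:[0,1]\to\mathbb R$ is concave and has a Lipschitz derivative, with $\theta(0)=0$ and $\theta'(1)>0$. We write $M:=\theta'(0)$ and fix a Lipschitz constant $\beta\ge M$ of $\theta'$.

Table 1 lists four fidelities from [12], together with the critical densities found in this paper.

**Table 1.** Critical densities for random-valued noise. Here $W_0=0.2784\ldots$ solves $W_0e^{W_0}=1/e$, and $\varepsilon\le1/3$ in the two middle rows.

| Fidelity | $\theta(t)$ | $1/p^*-1$ | $p^*$ |
|---|---|---|---|
| $\ell_1$ | $t$ | $1$ | $1/2$ |
| logarithmic | $\ln(1+t/\varepsilon)$ | $(1+2\varepsilon)W_0$ | $<0.783$ |
| Geman | $t/(t+\varepsilon)$ | $(1+2\varepsilon)(3-2\sqrt2)$ | $<0.854$ |
| exponential | $(1-e^{-\varepsilon t})/(1-e^{-\varepsilon})$ | $(1-e^{-\varepsilon})/\varepsilon$ | $>\varepsilon/(1+\varepsilon)$ |

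The available convergence theory for such models rests on the Kurdyka–Łojasiewicz (KL) property; see [12, 24], and [20] for recent developments. It shows that an algorithm converges to some stationary point. It does not relate that point to $\widehat x$, so it cannot decide whether a nonconvex fidelity recovers more than the $\ell_1$ fidelity does.

Known recovery guarantees concern convex models in other regimes. Hohage and Werner [8], and König, Werner and Hohage [10], bound the error of $L^1$ fitting when the corrupted set is small. Their bounds do not vanish at a fixed density. Bernstein and Fernandez-Granda [1] obtain exact deconvolution of one-dimensional spikes when the impulses are several kernel widths apart. Holler and Wirth [9] recover images with axis-parallel edges exactly from noise-free data. De Castro, Duval and Petit [3] treat curved edges under small noise, and Felzenszwalb [5] treats noise-free box deconvolution of sparse signals. Densities close to one are allowed in [15, 19], but there the measurements are randomized and the errors have symmetric random signs. A blur is deterministic, and the errors caused by random-valued impulses have biased signs.

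### 1.1 Main contribution

We determine when the stationary points of (1.2) recover the true image. The critical density $p^*=p^*(\theta,\pi)$ is given by the one-dimensional formula (2.2).

(i) **Exact recovery.** Fix a piecewise constant scene with disjoint $C^1$ edges and an average or windowed Gaussian blur, and sample both at resolution $n$. Let $p<p^*$ and let $n$ be large. With probability at least $1-n^{-2}$, the digital image $\widehat x$ is the only stationary point of (1.2) for all $\nu\in[Cn^{-2}\ln^9n,(Cn)^{-1}]$ (Theorem 4.4 and Corollary 4.5). For block images, an average blur only $C\ln^{3/2}n$ pixels wide is enough. To our knowledge these statements are new even for the $\ell_1$ fidelity.

(ii) **Arbitrary images.** In the high-resolution regime of (i), for any image and a suitable $\nu$, every stationary point $x$ satisfies $\|x-\widehat x\|_1\le C\ln^{3/2}n\cdot\mathrm{TV}(\widehat x)$. For the average blur this is minimax optimal up to the logarithmic factor (Theorem 4.6).

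(iii) **Sharpness.** If $p>p^*$, some images of the kind in (i) have a local minimizer with a nonvanishing error per pixel, whatever $\nu$ is (Theorem 4.7). In particular, under random-valued noise of any density $p\in(1/2,1)$, the $\ell_1$-TV model fails on images that an exponential model recovers exactly.

(iv) **Global convergence.** In the setting of (i), the inexact proximal MM method of [12] converges to $\widehat x$ from every feasible starting point, at an explicit linear rate (Theorem 5.1). No KL hypothesis is needed.

Section 2 fixes the setting and proves some inequalities for the blur. Section 3 establishes a descent inequality that holds uniformly on $\Lambda$. Section 4 derives the recovery results, and Section 5 analyzes the algorithm. Section 6 computes $p^*$ for the two standard noise models, and Section 7 discusses the scope of the results.

## 2 Notation and preliminaries

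Write $[n]:=\{1,\dots,n\}$. Fix integers $1\le w\le n$, and set
$$N:=n+2w,\qquad \Omega:=[n]^2,\qquad I:=[N]^2.$$
An image is a scene on $\Omega$ in front of a uniform background of unknown gray level. Formally, $\mathbb X$ is the space of functions $x:\mathbb Z^2\to\mathbb R$ that are constant outside $\Omega$. We denote this constant by $x_\infty$, and put $x^\circ:=x-x_\infty$ and $\Lambda:=\{x\in\mathbb X: 0\le x\le1\}$.

The kernel $K\ge0$ is supported in $\{0,\dots,w-1\}^2$ and has sum one. The blur is $\mathcal Ax:=(K*x)|_I$, and the data (1.1) are observed on $I$. The true image $\widehat x\in\Lambda$ is deterministic, and $y:=\mathcal A\widehat x$.

Norms and inner products of elements of $\mathbb X$ are taken over $I$. Those of other arrays are taken over their whole domain. Let
$$(\partial_1x)_{ij}:=x_{i+1,j}-x_{ij},\qquad(\partial_2x)_{ij}:=x_{i,j+1}-x_{ij},\qquad\partial_{12}:=\partial_1\partial_2 .$$
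For $g\in\mathbb R^I$, the array $\partial_{12}g$ is defined on $[N-1]^2$.

A *bond* is a pair of adjacent pixels. The bonds joining $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$ have *base* $(i,j)$, so an array on bonds is a pair $z=(z_1,z_2)$ of arrays on pixels. We put $Dx:=(\partial_1x,\partial_2x)$ and $\mathrm{TV}(x):=\|Dx\|_1$.

### 2.1 Stationary points of problem (1.2)

For $x,x'\in\Lambda$, let $t=|\mathcal Ax-b|$ and $t'=|\mathcal Ax'-b|$ entrywise, and define
$$
\mathcal M(x';x):=\sum_{P\in I}\big[\theta(t_P)+\theta'(t_P)(t'_P-t_P)\big]+\nu\,\mathrm{TV}(x').
$$
This function is convex in $x'$, and Assumption 1 gives
$$
0\le\mathcal M(x';x)-\Theta(x')\le\tfrac\beta2\|\mathcal A(x'-x)\|_2^2.\tag{2.1}
$$

**Definition 2.1.** A point $x\in\Lambda$ is *stationary* if the directional derivative $\Theta'(x;x'-x)$ is nonnegative for all $x'\in\Lambda$.

This agrees with the notion in [12, Section 2.1], and it includes all local minimizers. By (2.1) and convexity, $x$ is stationary if and only if $\mathcal M(x';x)\ge\Theta(x)$ for all $x'\in\Lambda$.

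### 2.2 The critical density

For $u,v\in[0,1]$, set
$$
G(u):=\int\theta(|u-\xi|)\,\pi(d\xi),\qquad\mathcal R_v(u):=(1-p)\,\theta(|u-v|)+p\,G(u).
$$
Both functions are $M$-Lipschitz, and $\mathbb E\,\theta(|u-b_P|)=\mathcal R_{y_P}(u)$.

**Definition 2.2.** The *critical density* of $(\theta,\pi)$ is
$$
p^*:=\frac1{1+\sigma^*},\qquad\sigma^*:=\operatorname*{ess\,sup}_{0<u<1}\ \max\Big\{\frac{G'(u)}{\theta'(1-u)},\ \frac{-G'(u)}{\theta'(u)}\Big\}\ge0.\tag{2.2}
$$

**Lemma 2.3.** *Let $p<p^*$ and $\kappa:=\theta'(1)(1-p/p^*)>0$. If $v,v+t\in[0,1]$ and $0\le s\le1$, then*
$$
\mathcal R_v(v+t)-\mathcal R_v(v+st)\ge(1-s)\kappa|t|.
$$

*Proof.* Since $\theta'$ is nonincreasing, for almost every $u>v$ we have
$$\mathcal R_v'(u)\ge(1-p)\theta'(u)-p\sigma^*\theta'(u)\ge\kappa.$$
Likewise, $\mathcal R'_v(u)\le-(1-p-p\sigma^*)\theta'(1-u)\le-\kappa$ for almost every $u<v$. Integration gives the claim. ∎

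Unimodality of the population risk is a classical question for location estimators [7, 14]. For smooth losses it can be transferred to the empirical risk [13], but such a transfer may fail for nonsmooth losses [18]. Here there is the further difficulty that the unknown pixels may outnumber the clean data.

### 2.3 Conditioning of the blur

For $h\in\mathbb X$, let $(Sh)_{ij}:=\sum_{i'\le i,\,j'\le j}h^\circ_{i'j'}$. Put $a:=\|\partial_{12}K\|_1$, and let $\Gamma$ be the least number such that
$$
a\sum_{P\in[3n]^2}|(Sh)_P|\le\Gamma\|\mathcal Ah\|_1\qquad\text{for all }h\in\mathbb X.\tag{2.3}
$$

**Lemma 2.4.** *For all $h\in\mathbb X$:*

(i) $\|\mathcal Ah\|_1\le\|h\|_1$ *and* $\|\partial_{12}\mathcal Ah\|_1\le a\|h\|_1$;

(ii) $\|h\|_1\le2\|h^\circ\|_1+\|\mathcal Ah\|_1$ *and* $\|K*h^\circ\|_1\le(4n/w)\|\mathcal Ah\|_1$.

*Moreover, $a\ge w^{-2}$ and $9an^2\le\Gamma<\infty$.*

*Proof.* For $s\in\{0,\dots,w-1\}^2$, the set $I-s$ contains $\Omega$, so $\sum_{I-s}|h|=\|h\|_1$. For $s$ in the support of $\partial_{12}K$, the set $[N-1]^2-s$ lies in one of these translates. Part (i) follows from the triangle inequality.

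We have $\mathcal Ah=h_\infty+K*h^\circ$, and $K*h^\circ$ is supported in $[n+w-1]^2$. Hence
$$N^2|h_\infty|\le\|\mathcal Ah\|_1+\|h^\circ\|_1\qquad\text{and}\qquad wN|h_\infty|\le\|\mathcal Ah\|_1.$$
These inequalities give (ii), since $N\le 3n$.

Convolution with $K$ is injective on finitely supported arrays. Thus $\mathcal A$ is injective and $\Gamma<\infty$. Each entry of $K$ is a partial sum of $\partial_{12}K$, so $a\ge\max K\ge w^{-2}$. Taking $h=\delta_{(1,1)}$ in (2.3) gives $\Gamma\ge9an^2$. ∎

We call $K$ a *windowed kernel with profile $K_0$* if
$$K_{ij}=c_wK_0(i/w,j/w)\qquad(0\le i,j<w),$$
where $K_0\in C^2([0,1]^2)$, $K_0\ge0$, $K_0(0,0)>0$, and $c_w$ is the normalizing constant. A constant profile gives the average blur, and a Gaussian profile gives the windowed Gaussian blur. These are the two blurs used in [12].

**Lemma 2.5.** *For the average blur, $a=4w^{-2}$ and $\Gamma\le256(n/w)^3$. For a windowed kernel there is a constant $c=c(K_0)$ such that*
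$$a\le cw^{-2},\qquad\|DK\|_1\le c/w,\qquad\Gamma\le e^{cn/w}.$$

*Proof.* Let $d_{ij}:=(\partial_{12}K)_{i-1,j-1}$. It is supported in $\{0,\dots,w\}^2$, and $K*h^\circ=d*Sh$.

For the average blur, $d=w^{-2}(\delta_0-\delta_w)\otimes(\delta_0-\delta_w)$. Therefore
$$(Sh)_P=w^2\sum_{s\in\mathbb Z_+^2}(K*h^\circ)_{P-ws}.$$
Each entry of $K*h^\circ$ occurs for at most $\lceil3n/w\rceil^2\le16(n/w)^2$ pixels $P\in[3n]^2$. Now apply Lemma 2.4(ii).

For a windowed kernel, the Riemann sums of $K_0$ are positive and converge to $\int K_0>0$. So $w^2c_w$ lies between two positive constants, and the bound on $DK$ follows. Let $\phi_0=\phi_w=1$ and $\phi_i=1/w$ for $0<i<w$. Then $d_{00}=c_wK_0(0,0)$ and $|d_{ij}|\le Cd_{00}\phi_i\phi_j$, which bounds $a$.

On arrays supported in $\mathbb Z_+^2$, consider the norm $\|f\|_{(\eta)}:=\sum|f_{ij}|e^{-\eta(i+j)/w}$. It is submultiplicative under convolution. Since $\sum_{i\ge1}\phi_ie^{-\eta i/w}\le\eta^{-1}+e^{-\eta}$, we can choose $\eta=\eta(K_0)$ so that $\|d-d_{00}\delta_{(0,0)}\|_{(\eta)}\le d_{00}/2$. The array $Sh$ is bounded, so its weighted norm is finite, and
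$$
\|K*h^\circ\|_1\ge\|d*Sh\|_{(\eta)}\ge\tfrac12d_{00}\|Sh\|_{(\eta)}\ge\tfrac12d_{00}\,e^{-6\eta n/w}\sum_{[3n]^2}|Sh|.
$$
Lemma 2.4(ii) completes the proof. ∎

An *$r$-run* is a set of $r$ consecutive pixels in a row or a column. The next lemma is a Poincaré inequality that needs only one good direction at each pixel.

**Lemma 2.6.** *Let $2\le r\le n$, and let $\mathcal G$ be a set of bonds. Suppose that each pixel of $\Omega$ is an endpoint of an $r$-run whose bonds all belong to $\mathcal G$. Then*
$$
\|h\|_1\le4r\sum_{e\in\mathcal G}|(Dh)_e|+\frac{33\Gamma}{ar}\|\mathcal Ah\|_1\qquad\text{for all }h\in\mathbb X.
$$

*Proof.* Assign such a run to each $P\in\Omega$. Then $|h_P^\circ|$ is at most the absolute value of the mean of $h^\circ$ on the run, plus the sum of $|Dh|$ over its bonds. A run is assigned to at most two pixels, and a bond lies in at most $r$ runs.

The sum of $h^\circ$ over a run is a signed sum of four values of $Sh$ at points of $(-\infty,2n]^2$. Each value occurs in at most eight runs. By (2.3),
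$$\|h^\circ\|_1\le2r\sum_{e\in\mathcal G}|(Dh)_e|+\frac{16\Gamma}{ar}\|\mathcal Ah\|_1.$$
Finally, use Lemma 2.4(ii) and $\Gamma\ge ar$. ∎

## 3 A uniform descent inequality

Let $p<p^*$, let $\kappa$ be as in Lemma 2.3, and set
$$
\tau:=\frac{\kappa}{4\beta},\qquad R:=\Big\lceil\Big(\frac{2^{11}M}{\tau\kappa}\Big)^2\ln N\Big\rceil,\qquad\lambda:=R^{3/2},\qquad r:=\lceil132\,\Gamma\lambda\rceil.\tag{3.1}
$$
Then $\tau\le1/4$, and $\lambda=O(\ln^{3/2}n)$ for fixed $\theta,\pi,p$.

The noise cannot be controlled uniformly in $\|g\|_1$, because $g$ may be concentrated on corrupted pixels. We use instead the norm
$$
\mathcal N(g):=\|g\|_1+\lambda\|\partial_{12}g\|_1,\qquad g\in\mathbb R^I.
$$

**Lemma 3.1.** *Let $R\le N$ and $q:=3\ln N$. If $\epsilon\in\{\pm1\}^I$ has independent uniform entries, then*
$$
\Big\|\sup_{\mathcal N(g)\le1}|\langle\epsilon,g\rangle|\Big\|_{L^q}\le2e\sqrt{q/R}.
$$

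*Proof.* Partition $[N]$ into intervals with lengths between $R$ and $2R$, and partition $I$ into the product blocks. Let $\Pi$ be the orthogonal projection onto the arrays whose row sums and column sums vanish in every block. The diagonal entries of $\mathrm{Id}-\Pi$ are at most $2/R$.

Let $\zeta_{ij}$ be the sum of $\Pi\epsilon$ over those pixels $(i',j')$ in the block of $(i,j)$ with $i'\le i$ and $j'\le j$. It vanishes on the last row and the last column of each block. Summation by parts gives $\langle\Pi\epsilon,g\rangle=\langle\zeta,\partial_{12}g\rangle$, so
$$
|\langle\epsilon,g\rangle|\le\max\big\{\|\epsilon-\Pi\epsilon\|_\infty,\ \|\zeta\|_\infty/\lambda\big\}\,\mathcal N(g).
$$
The maximum ranges over at most $2N^2$ linear forms in $\epsilon$. Their coefficient vectors have Euclidean norm at most $\max\{\sqrt{2/R},2R/\lambda\}=2/\sqrt R$. By Khintchine's inequality, each form has $L^q$ norm at most $2\sqrt{q/R}$. The claim follows since $(2N^2)^{1/q}\le e$. ∎

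We also use the symmetrization and contraction inequalities [11, Lemma 6.3 and Theorem 4.12] in the following form. Let $\varphi_P$ be independent random $L_0$-Lipschitz functions with $\varphi_P(0)=0$, and let $\mathcal T\subset\mathbb R^I$ be bounded. Then
$$
\Big\|\sup_{g\in\mathcal T}\Big|\sum_P\big(\varphi_P(g_P)-\mathbb E\varphi_P(g_P)\big)\Big|\Big\|_{L^q}\le4L_0\Big\|\sup_{g\in\mathcal T}|\langle\epsilon,g\rangle|\Big\|_{L^q}.\tag{3.2}
$$

**Proposition 3.2.** *Let $p<p^*$ and $R\le n$. There is an event $\mathscr E$ of probability at least $1-n^{-2}$ on which the following holds. For all $\nu\ge0$ and $x\in\Lambda$, with $h:=x-\widehat x$,*
$$
\frac{\Theta(x)-\mathcal M(x-\tau h;x)}{\tau}\ge\frac\kappa2\big(\|\mathcal Ah\|_1-a\lambda\|h\|_1\big)+\nu\big(\mathrm{TV}(x)-\mathrm{TV}(\widehat x)\big).\tag{3.3}
$$

*Proof.* Put $f_P(u):=\theta(|u-b_P|)$ and $\mathcal T:=\prod_P[-y_P,1-y_P]$. For $t\in[-y_P,1-y_P]$, define
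$$
\psi_P(t):=\frac{f_P(y_P+t)-f_P(y_P+(1-\tau)t)}\tau .
$$
For $t\in\mathbb R$, let $\psi_P^0(t):=M|t|$ if $b_P=y_P$, and $\psi^0_P(t):=f_P'(y_P)t$ otherwise. Thus $\psi_P^0$ is the directional derivative of $f_P$ at $y_P$.

Both functions vanish at zero and are $(2M/\tau)$-Lipschitz. For $t\in[-y_P,1-y_P]$, Lemma 2.3 and dominated convergence give
$$
\mathbb E\psi_P(t)\ge\kappa|t|,\qquad\mathbb E\psi^0_P(t)\ge\kappa|t|.\tag{3.4}
$$
The derivative of $f_P$ is $\beta$-Lipschitz on each side of $b_P$ and jumps upward at $b_P$. Hence $s\mapsto f_P(y_P+st)+\frac\beta2s^2t^2$ is convex on $[0,1]$. Comparing its slope on $[1-\tau,1]$ with its right derivative at $0$ yields
$$
\psi_P(t)\ge\psi_P^0(t)-\beta t^2.\tag{3.5}
$$

Fix $\rho>0$. By (3.2), Lemma 3.1 and Markov's inequality, with probability at least $1-e^{-q}=1-N^{-3}$,
$$
\sup_{g\in\mathcal T,\ \mathcal N(g)\le\rho}\Big|\sum_P\big(\psi_P(g_P)-\mathbb E\psi_P(g_P)\big)\Big|\le\frac{16e^2M}{\tau}\sqrt{\frac qR}\,\rho\le\frac{\kappa\rho}8.\tag{3.6}
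$$
The same argument applies to $\psi^0$ on the whole unit ball of $\mathcal N$. By positive homogeneity, with the same probability,
$$
\Big|\sum_P\big(\psi^0_P(g_P)-\mathbb E\psi^0_P(g_P)\big)\Big|\le\frac\kappa8\mathcal N(g)\qquad\text{for all }g\in\mathbb R^I.\tag{3.7}
$$

On $\mathcal T$ we have $\mathcal N\le5N^{7/2}$. Let $\mathscr E$ be the event that (3.7) holds and that (3.6) holds for all
$$\rho=2^l\tau,\qquad1\le l\le\lceil\log_2(5N^{7/2}/\tau)\rceil.$$
Since $N\ge R\ge2^{22}\tau^{-2}$, these are fewer than $N$ conditions. So $\mathbb P(\mathscr E)\ge1-N^{-2}$.

Work on $\mathscr E$, and let $g\in\mathcal T$. If $\mathcal N(g)>\tau$, use (3.4) and (3.6) with $\rho/2<\mathcal N(g)\le\rho$. If $\mathcal N(g)\le\tau$, use (3.4), (3.5) and (3.7), noting that $\beta\|g\|_2^2\le\frac\kappa4\|g\|_1$. In both cases,
$$
\sum_P\psi_P(g_P)\ge\kappa\|g\|_1-\tfrac{3\kappa}8\mathcal N(g)=\tfrac{5\kappa}8\|g\|_1-\tfrac{3\kappa}8\lambda\|\partial_{12}g\|_1.\tag{3.8}
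$$

Now take $g=\mathcal Ah\in\mathcal T$. By (2.1), the bound $\|g\|_\infty\le1$ and the convexity of TV, the left side of (3.3) is at least
$$
\sum_P\psi_P(g_P)-\tfrac{\beta\tau}2\|g\|_1+\nu\big(\mathrm{TV}(x)-\mathrm{TV}(\widehat x)\big).
$$
Since $\beta\tau/2=\kappa/8$, the result follows from (3.8) and Lemma 2.4(i). ∎

## 4 Recovery analysis of model (1.2)

### 4.1 Exact recovery

**Definition 4.1.** Let $1\le\ell\le n$ and $m\ge1$ be integers. The image $\widehat x$ is *$(\ell,m)$-regular* if, on every square $Q\subset\mathbb Z^2$ of $(2\ell+1)^2$ pixels, the following conditions hold after possibly exchanging the two coordinates.

- **(E.1)** There are signs $s(i)\in\{\pm1\}$ such that $s(i)(\partial_1\widehat x)_{ij}\ge0$ on $Q$.
- **(E.2)** There are a sign $s'\in\{\pm1\}$ and an $m$-Lipschitz map $\mu:\mathbb Z\to\mathbb Z$ such that $s'(\partial_2\widehat x)_{ij}\ge0$ on $Q$, with equality whenever $j\ne\mu(i)$.

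It is a *block image* if there are sets $\mathcal I_1,\mathcal I_2\subset[N-1]$ with the following properties.

- The points of $\mathcal I_l\cup\{0,N\}$ are at least $2w$ apart, for $l=1,2$.
- The array $\partial_1\widehat x$ vanishes off the lines $i\in\mathcal I_1$, and $\partial_2\widehat x$ vanishes off the lines $j\in\mathcal I_2$.
- The jumps across any one of these lines do not take both signs.

The last property is the consistent gradient direction condition of [9].

**Example 4.2.** Take finitely many disjoint Jordan curves in $(0,1)^2$ that are piecewise $C^1$, with all corner angles strictly between $90^\circ$ and $270^\circ$. Let $u:\mathbb R^2\to[0,1]$ be constant on each component of their complement, and let it take its inner value on each curve. Put $\widehat x_{ij}:=u(i/n,j/n)$.

At every point of a curve, the two tangent rays have negative inner product, so they have opposite signs in some coordinate. The curve is therefore locally a Lipschitz graph over that coordinate. By compactness, there are $\delta\in(0,1)$ and $m\in\mathbb N$ such that, on every square of side $\delta$, the function $u$ is constant on each side of a single $m$-Lipschitz graph.

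On the corresponding pixels we have $\widehat x_{ij}=c+c'\mathbf 1_{\{j>\mu(i)\}}$, up to an exchange of coordinates, with $\mu$ integer valued and $m$-Lipschitz. Hence $\widehat x$ is $(\lfloor\delta n/3\rfloor,m)$-regular for all large $n$. No condition on the position of the curves relative to the pixel grid is needed.

In the next assumption, $C_0$ is an absolute constant, fixed in the proof of Lemma 4.3.

**Assumption 2.** We have $p<p^*$, and one of the following holds.

(a) The image $\widehat x$ is $(\ell,m)$-regular, and $\ C_0m^2r^6\le\dfrac{\Gamma\nu}{\kappa a}\le\dfrac{\ell}{C_0m}$.

(b) The image $\widehat x$ is a block image, $\mathcal A$ is the average blur, and $\ \dfrac{320\lambda}{w}\le\dfrac\nu\kappa\le\dfrac1{16}$.

In both cases $R\le n$ and $\nu\le\kappa$.

We now construct a dual certificate. Inequality (4.1) below is a source condition of the type used for exact penalization in [2]. The construction for curved edges rests on the identity
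$$\partial_1\partial_2^2\,(j-\mu(i))^2=0,$$
which holds however irregular the digitized edge $\mu$ is. The identity is related to the additive sets of discrete tomography [6].

**Lemma 4.3.** *Under Assumption 2, there is an array $z$ on bonds with $|z|\le1$ and $z_e=\operatorname{sign}(D\widehat x)_e$ whenever $(D\widehat x)_e\neq0$, such that for all $h\in\mathbb X$,*
$$
\nu|\langle z,Dh\rangle|\le\tfrac\kappa8\|\mathcal Ah\|_1,\tag{4.1}
$$
$$
a\lambda\|h\|_1\le\tfrac14\|\mathcal Ah\|_1+\tfrac\nu\kappa W(h),\qquad\text{where }W(h):=\sum_e(1-|z_e|)\,|(Dh)_e|.\tag{4.2}
$$

*Proof.* **Case (a).** *Step 1: construction.* Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. For $\alpha\in\mathbb Z^2$, put
$$\chi_\alpha(i,j):=\chi(i/\ell-\alpha_1)\,\chi(j/\ell-\alpha_2).$$
This function is supported in $Q_\alpha:=\ell\alpha+\{-\ell,\dots,\ell\}^2$. Keep only those $\alpha$ for which $\chi_\alpha$ does not vanish identically on $\{0,\dots,n\}^2$.

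Let $\Phi(t):=1/(1+t^2)$, and let $L\ge1$ satisfy $L^3\le\ell$. Its value is chosen in Step 4. With $s,s',\mu$ given by Definition 4.1 on $Q_\alpha$, define
$$
z_1^\alpha(i,j):=s(i),\qquad z^\alpha_2(i,j):=s'\,\Phi\big((j-\mu(i))/L\big),
$$
exchanging the coordinates where the definition requires it. Put $z:=\sum_\alpha\chi_\alpha z^\alpha$.

Clearly $|z|\le1$. Every jump of $\widehat x$ has its base in $\{0,\dots,n\}^2$, where $\sum_\alpha\chi_\alpha=1$. At such a jump, each contributing $z^\alpha$ equals the sign of the jump. So $z$ has the required signs.

*Step 2: third differences.* Consider a square on which the coordinates are not exchanged; the other case is symmetric. Since $z_1^\alpha$ does not depend on $j$,
$$\|\partial_1^2\partial_2(\chi_\alpha z^\alpha_1)\|_\infty\le4\|\partial_2\chi_\alpha\|_\infty\le C/\ell\le C/L^3.$$
Next, $(\chi_\alpha z_2^\alpha)(i,j)=F(i,j,\mu(i))$, where
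$$F(t_1,t_2,t_3):=s'\chi_\alpha(t_1,t_2)\,\Phi\big((t_2-t_3)/L\big).$$
All third derivatives of $F$ are bounded by $C/L^3$. As $|\mu(i+1)-\mu(i)|\le m$, we obtain
$$\|\partial_1\partial_2^2(\chi_\alpha z_2^\alpha)\|_\infty\le Cm/L^3.$$

Each of these third differences involves six pixels, and hence at most 24 indices $\alpha$. Thus $v:=D^*z$ satisfies $\|\partial_{12}v\|_\infty\le C_1m/L^3$, with an absolute constant $C_1\ge1$. The array $v$ has finite support in $(-\infty,3n]^2$. Summation by parts and (2.3) give
$$
|\langle z,Dh\rangle|=|\langle v,h^\circ\rangle|=|\langle\partial_{12}v,Sh\rangle|\le\frac{C_1m\Gamma}{aL^3}\|\mathcal Ah\|_1.\tag{4.3}
$$

*Step 3: a margin along runs.* Assumption 2(a) implies $r\le\ell/C_0^2$. We require $C_0^2\ge8\|\chi'\|_\infty$.

Let $P=(i,j)\in\Omega$, and choose $\alpha$ with $\chi_\alpha(P)\ge1/4$. Then $\chi_\alpha\ge1/8$ on every $r$-run with endpoint $P$. By symmetry, suppose that the coordinates are not exchanged on $Q_\alpha$. Take the run from $P$ in the direction of increasing $j$ if $j>\mu(i)$, and in the direction of decreasing $j$ otherwise. None of its bonds $e$ has base $(i,\mu(i))$. Therefore
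$$
1-|z_e|\ge\tfrac18(1-|z_e^\alpha|)\ge\tfrac18\big(1-\Phi(1/L)\big)\ge\frac1{16L^2}.
$$
Lemma 2.6 and the choice of $r$ now give
$$
\|h\|_1\le64rL^2\,W(h)+\frac1{4a\lambda}\|\mathcal Ah\|_1.\tag{4.4}
$$

*Step 4: choice of $L$.* Require also $C_0\ge8C_1^2$, and set
$$L^3:=\frac{8C_1m\Gamma\nu}{\kappa a}.$$
Assumption 2(a) gives $L^3\le\ell$ and $L\ge4C_1mr^2\ge512\,C_1m\Gamma\lambda r$. With this $L$, inequality (4.3) is exactly (4.1). The lower bound on $L$ says that $64a\lambda rL^2\le\nu/\kappa$, so (4.4) gives (4.2).

**Case (b).** For $c\in\mathcal I_1$, let $s_c\in\{\pm1\}$ agree with the signs of the jumps across the line $i=c$. Put
$$z_1(i,j):=\sum_{c\in\mathcal I_1}s_c\big(1-|i-c|/w\big)_+,$$
and define $z_2$ symmetrically. The summands have disjoint supports, so $z$ has the required bound and signs. Summation by parts gives
$$
\langle z_1,\partial_1h\rangle=\sum_{c\in\mathcal I_1}s_c\sum_{j\in[N]}\big[(\mathcal Ah)_{c+w,j}-(\mathcal Ah)_{c,j}\big].
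$$
The same holds for $z_2$. Hence $|\langle z,Dh\rangle|\le2\|\mathcal Ah\|_1$, which proves (4.1).

Cut $[N]$ at the points of $\mathcal I_1$, and refine this partition into intervals $J=(c,c']$ with $2w\le|J|\le4w$. For $c<i<c'$, let $d_i:=\min\{i-c,c'-i\}$. Then $1-|z_1(i,j)|\ge d_i/(2w)$.

For a sequence $f$, let $\bar f$ be its mean on $J$, and let $\widetilde f_i$ be its mean on $(i-w,i]$. Writing $f$ on $J$ as a constant plus a sum of steps gives
$$\sum_J|f-\bar f|\le2\sum_{c<i<c'}d_i|f_{i+1}-f_i|.$$
For the last $w$ indices $i$ of $J$, the window $(i-w,i]$ lies in $J$. Hence $w|\bar f|\le\sum_J|\widetilde f|+\sum_J|f-\bar f|$. Together these inequalities give
$$
\sum_J|f|\le4\sum_J|\widetilde f|+20w\sum_{c<i<c'}\big(1-|z_1(i,j)|\big)|f_{i+1}-f_i|.
$$

Apply this to $h$ in the first coordinate. Then apply its analogue in the second coordinate to the resulting moving average of $h$. Since $z_2$ does not depend on $i$, averaging in $i$ does not increase the weighted sum of differences in $j$. We obtain
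$$\|h\|_1\le16\|\mathcal Ah\|_1+80w\,W(h).$$
As $a=4w^{-2}$, Assumption 2(b) gives $16a\lambda\le1/4$ and $80wa\lambda\le\nu/\kappa$. This proves (4.2). ∎

**Theorem 4.4.** *Suppose that Assumption 2 holds. On the event $\mathscr E$, which has probability at least $1-n^{-2}$ and does not depend on $\nu$, the true image $\widehat x$ is the only stationary point of (1.2). Moreover,*
$$\Theta(x)-\Theta(\widehat x)\ge\tau\kappa a\,\|x-\widehat x\|_1\qquad\text{for all }x\in\Lambda.$$

*Proof.* Let $z$ be as in Lemma 4.3. For $x\in\Lambda$ and $h=x-\widehat x$, put
$$
B(x):=\mathrm{TV}(x)-\langle z,Dx\rangle,\qquad E(x):=\tfrac\kappa4\|\mathcal Ah\|_1+\tfrac\nu2B(x).
$$
Then $\mathrm{TV}(x)-\mathrm{TV}(\widehat x)=B(x)+\langle z,Dh\rangle$. Also $B(x)\ge W(h)$, because $(Dx)_e=(Dh)_e$ whenever $|z_e|<1$. By (4.2) and $\lambda\ge2$,
$$
E(x)\ge\max\big\{\tfrac\kappa4\|\mathcal Ah\|_1,\ \kappa a\|h\|_1\big\}.\tag{4.5}
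$$
Substituting (4.1) and (4.2) into (3.3) gives
$$
\Theta(x)-\mathcal M(x-\tau h;x)\ge\tau E(x).\tag{4.6}
$$
Thus no $x\ne\widehat x$ is stationary. A global minimizer exists and is stationary, so it equals $\widehat x$.

It follows that $\mathcal M(x-\tau h;x)\ge\Theta(\widehat x)$. Using (4.6) for the lower bound and (4.1) for the upper bound, we get
$$
\tau E(x)\le\Theta(x)-\Theta(\widehat x)\le\big(M+\tfrac\kappa8\big)\|\mathcal Ah\|_1+\nu B(x)\le\frac{5M}\kappa E(x).\tag{4.7}
$$
Together with (4.5), this completes the proof. ∎

**Corollary 4.5.** *Fix $\theta$, $\pi$, $p<p^*$, a profile $K_0$, a number $\omega\in(0,1]$, and a scene $u$ as in Example 4.2. There is a constant $C$ such that the following holds for all large $n$ and every windowed kernel with profile $K_0$ and $\omega n\le w\le n$. With probability at least $1-n^{-2}$, the image $\widehat x$ is the only stationary point of (1.2) for every*
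$$\nu\in\big[Cn^{-2}\ln^9n,\ (Cn)^{-1}\big].$$

*Proof.* Lemmas 2.4 and 2.5 give $a\asymp n^{-2}$ and $\Gamma\asymp1$, so $r=O(\ln^{3/2}n)$. Example 4.2 gives $\ell\asymp n$ with $m$ fixed. Hence Assumption 2(a) holds on the stated interval. ∎

### 4.2 Arbitrary images

Without a condition on the edges, exact recovery is in general impossible. Nevertheless, all stationary points remain accurate.

**Theorem 4.6.** (i) *Let $\widehat x\in\Lambda$ be arbitrary. Suppose that $p<p^*$, $r\le n$ and $\nu\ge\nu_0:=4\kappa a\lambda r$. On $\mathscr E$, every stationary point $x$ of (1.2) satisfies*
$$\|x-\widehat x\|_1\le22\,(\nu/\nu_0)\,r\,\mathrm{TV}(\widehat x).$$

(ii) *For the average blur and $8\le V\le n^2$, every estimator $\widetilde x(b)$ satisfies*
$$\sup_{\widehat x\in\Lambda,\ \mathrm{TV}(\widehat x)\le V}\mathbb E\|\widetilde x-\widehat x\|_1\ge p^4V/8.$$

*Proof.* (i) Lemma 2.6, with $\mathcal G$ the set of all bonds, gives
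$$\|h\|_1\le4r\,\mathrm{TV}(h)+(4a\lambda)^{-1}\|\mathcal Ah\|_1.\tag{4.8}$$
At a stationary point the left side of (3.3) is nonpositive. Also $\mathrm{TV}(x)\ge\mathrm{TV}(h)-\mathrm{TV}(\widehat x)$. Therefore
$$\tfrac{3\kappa}8\|\mathcal Ah\|_1+\tfrac\nu2\mathrm{TV}(h)\le2\nu\,\mathrm{TV}(\widehat x).$$
This bounds both terms in (4.8), and yields $\|h\|_1\le\big(16+\frac{16\nu}{3\nu_0}\big)r\,\mathrm{TV}(\widehat x)$.

(ii) Choose $T=\lfloor V/8\rfloor$ disjoint $2\times2$ blocks in $\Omega$, and let $g_l$ be the $\pm1$ checkerboard on the $l$th block. Then $\mathrm{TV}(g_l)=16$, and $\mathcal Ag_l$ has four nonzero entries. Let $\widehat x=\frac12+\frac12\sum_l\epsilon_lg_l$ with independent uniform signs, so that $\mathrm{TV}(\widehat x)\le V$.

With probability $p^4$, all four pixels in the support of $\mathcal Ag_l$ are corrupted. The data then do not depend on $\epsilon_l$, and the mean error on the $l$th block is at least $\frac12\|g_l\|_1=2$. So the average risk is at least $2p^4T\ge p^4V/8$. ∎

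For a windowed kernel with $w\asymp n$ and $\nu=\nu_0$, part (i) gives the risk bound $O(V\ln^{3/2}n)$ on the class in (ii). Indeed, the complement of $\mathscr E$ contributes at most $N^2n^{-2}\le9$.

### 4.3 Failure above the critical density

**Theorem 4.7.** *Fix $\theta$, $\pi$, $p\in(p^*,1)$, a profile $K_0$ and $\omega\in(0,1]$. There are $c>0$ and an interval $J\subset[0,1]$ of positive length with the following property. Let $n$ be large, let $K$ be a windowed kernel with profile $K_0$ and $\omega n\le w\le n$, and let $\widehat x$ take its values in $J$. Then, with probability at least $1-e^{-cn^2}$, for every $\nu\ge0$ problem (1.2) has a local minimizer $\overline x$ with*
$$\|\overline x-\widehat x\|_1\ge cn^2.$$
*If $\theta(t)=t$, every global minimizer satisfies this inequality.*

*Proof.* We have $p\sigma^*>1-p$. After reflecting the gray levels if necessary, (2.2) shows that $\mathcal R_1'(u)>0$ at some $u\in(0,1)$. Hence there is $u_1<1$ such that a minimizer $u_0$ of $\mathcal R_1$ on $[0,u_1]$ satisfies $\mathcal R_1(u_0)<\mathcal R_1(u_1)$.

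By Lemma 2.5, for $x\in\Lambda$ the values of $\mathcal Ax$ at adjacent pixels differ by $O(1/n)$. If $\max\mathcal Ax=u_1$, then $\mathcal Ax$ is close to $u_1$ on a fixed fraction of $I$, and $\mathcal R_1(\mathcal Ax)\ge\mathcal R_1(u_0)$ everywhere. So there is $\eta>0$, independent of $n$, such that
$$
\max\mathcal Ax=u_1\quad\Longrightarrow\quad\sum_P\mathcal R_1((\mathcal Ax)_P)\ge N^2\big(\mathcal R_1(u_0)+\eta\big).\tag{4.9}
$$

Take $J=[1-\delta,1]$ with $\delta=\min\{\eta/(8M),(1-u_1)/2\}$. Then $|\mathcal R_{y_P}-\mathcal R_1|\le\eta/8$ for all $P$. By the same Lipschitz bound, $\mathcal A\Lambda$ has an $\eta/(16M)$-net in the maximum norm whose size is bounded independently of $n$. Apply Hoeffding's inequality, with deviation $\eta N^2/8$, at each point of the net. With probability at least $1-e^{-cn^2}$, we obtain
$$
\sup_{x\in\Lambda}\Big|\sum_P\theta(|(\mathcal Ax-b)_P|)-\sum_P\mathcal R_1((\mathcal Ax)_P)\Big|\le\tfrac38\eta N^2.\tag{4.10}
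$$

The constant image $u_0$ has zero total variation. By (4.9) and (4.10), its objective value is smaller than that of every $x\in\Lambda$ with $\max\mathcal Ax=u_1$. Consequently, a minimizer $\overline x$ of $\Theta$ on the compact set $\{x\in\Lambda:\mathcal Ax\le u_1\}$ satisfies $\max\mathcal A\overline x<u_1$. It is therefore a local minimizer on $\Lambda$, and
$$\|\overline x-\widehat x\|_1\ge\|\mathcal A(\overline x-\widehat x)\|_1\ge N^2(1-u_1)/2.$$

If $\theta(t)=t$, then $\Theta$ is convex. Its set of minimizers is convex, contains $\overline x$, and does not meet $\{\max\mathcal Ax=u_1\}$. So the whole set lies in $\{\max\mathcal Ax<u_1\}$. ∎

Theorems 4.6 and 4.7 also hold for the isotropic TV, with different numerical constants. Their proofs use only that the regularizer is a seminorm comparable to $\|Dx\|_1$.

## 5 Convergence analysis of the inexact proximal MM method

Fix $\gamma>0$ and $\overline\mu\ge0$, and let $x^0\in\Lambda$ be arbitrary. At step $k$, choose a self-adjoint operator with $0\prec\mathcal Q_k\preceq\gamma\,\mathrm{Id}$, and put
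$$\Theta_k(x):=\mathcal M(x;x^k)+\tfrac12\langle x-x^k,\mathcal Q_k(x-x^k)\rangle.$$
Then find $x^{k+1}\in\Lambda$ such that
$$
\Theta_k(x^{k+1})-\min_\Lambda\Theta_k\le\tfrac{\overline\mu}2\big(\Theta(x^k)-\Theta_k(x^{k+1})\big).\tag{5.1}
$$
The algorithm of [12], applied to (1.2), has this form. Its backtracking test is passed at the first trial because of (2.1).

It is known that sharp minima give fast local convergence of methods of this type; see, for example, [4]. Since (4.6) holds on all of $\Lambda$, the rate below is global.

**Theorem 5.1.** *Suppose that Assumption 2 holds, and set*
$$s:=\min\{\tau,\kappa a/\gamma\},\qquad\varrho:=\frac{\kappa s}{5M(2+\overline\mu)}.$$
*On $\mathscr E$, every sequence satisfying (5.1) has the following properties.*

(i) *For all $k\ge0$,*
$$
\Theta(x^{k+1})-\Theta(\widehat x)\le(1-\varrho)\big(\Theta(x^k)-\Theta(\widehat x)\big),\qquad\|x^k-\widehat x\|_1\le\frac{3MN^2}{\tau\kappa a}(1-\varrho)^k.
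$$

(ii) *If $\|x^k-\widehat x\|_1<\tau\kappa/(4\beta+\gamma/a)$, then $\widehat x$ is the minimizer of $\Theta_k$ on $\Lambda$. In particular, if the subproblems are solved exactly, the method reaches $\widehat x$ in finitely many steps.*

*Proof.* (i) Let $h=x^k-\widehat x$. By (4.5), $\|h\|_2^2\le\|h\|_1\le E(x^k)/(\kappa a)$. The convexity of $\mathcal M(\cdot;x^k)$ and (4.6) give
$$
\Theta(x^k)-\Theta_k(x^k-sh)\ge sE(x^k)-\tfrac12\gamma s^2\|h\|_2^2\ge\tfrac s2E(x^k).
$$
On the other hand, (5.1) and $\Theta\le\Theta_k$ give
$$
\Theta(x^k)-\min_\Lambda\Theta_k\le\big(1+\tfrac{\overline\mu}2\big)\big(\Theta(x^k)-\Theta(x^{k+1})\big).
$$
Combining these inequalities with (4.7) proves the first estimate. The second follows from Theorem 4.4 and $\Theta(x^0)\le(M+2\nu)N^2\le3MN^2$.

(ii) Let $\delta=\|x^k-\widehat x\|_1$, and let $x\in\Lambda$ and $h=x-\widehat x$. The weights $\theta'(t_P)$ in $\mathcal M(\cdot;x^k)$ and $\mathcal M(\cdot;\widehat x)$ differ by at most $\beta\delta$. Hence
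$$
\Theta_k(x)-\Theta_k(\widehat x)\ge\mathcal M(x;\widehat x)-\Theta(\widehat x)-\beta\delta\|\mathcal Ah\|_1-\gamma\delta\|h\|_1.
$$
By (2.1), (4.5) and (4.7), the right side is at least $\big(\tau-\delta(4\beta+\gamma/a)/\kappa\big)E(x)$. This is positive for $x\ne\widehat x$. ∎

If $\gamma\le4\beta a$, then $s=\tau$, and $\varrho$ depends neither on the image size nor on the blur. In that case $O(\ln(n/\delta))$ outer iterations suffice to reach accuracy $\delta$.

## 6 Applications to impulse noise models

### 6.1 Random-valued noise

For uniform $\pi$ we have $G'(u)=\theta(u)-\theta(1-u)$. Thus
$$
\sigma^*=\max_{0\le t\le1/2}\frac{\theta(1-t)-\theta(t)}{\theta'(t)}.\tag{6.1}
$$
Put $v=(t+\varepsilon)/(1+2\varepsilon)$. The quotient in (6.1) takes the following forms.

- For the $\ell_1$ fidelity it is $1-2t$, which is largest at $t=0$.
- For the logarithmic fidelity it is $(1+2\varepsilon)\,v\ln\frac{1-v}v$, which is largest at $v=W_0/(1+W_0)$.
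- For the Geman fidelity it is $(1+2\varepsilon)\frac{v(1-2v)}{1-v}$, which is largest at $v=1-1/\sqrt2$.
- For the exponential fidelity it is $(1-e^{-\varepsilon(1-2t)})/\varepsilon$, which is largest at $t=0$.

Both values of $v$ are admissible when $\varepsilon\le1/3$. This proves the entries of Table 1.

Given any $p\in(0,1)$, the exponential fidelity with $\varepsilon\ge p/(1-p)$ therefore satisfies $p<p^*$, and Corollary 4.5 and Theorem 5.1 apply. The value $\varepsilon=90$ used in [12] gives $p^*>0.989$. By contrast, letting $\varepsilon\to0$ in the logarithmic and Geman fidelities does not bring $p^*$ close to one. The next proposition shows that exponential flattening is necessary.

**Proposition 6.1.** *For random-valued noise, every $\theta$ satisfying Assumption 1 obeys*
$$\theta'(3/4)\le2\,\theta'(0)\exp\Big(-\frac{p^*}{4(1-p^*)}\Big).$$

*Proof.* Let $H(t):=\theta(1-t)-\theta(t)$. By (6.1), $\sigma^*>0$ and $H\le\sigma^*\theta'\le-\sigma^*H'$ on $[0,1/2]$. Hence $H(1/4)\le H(0)e^{-1/(4\sigma^*)}$. By concavity, $H(0)\le\theta'(0)$ and $H(1/4)\ge\theta'(3/4)/2$. ∎

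### 6.2 Salt-and-pepper noise

For $\pi=\frac12(\delta_0+\delta_1)$ we have $G'(u)=\frac12\big(\theta'(u)-\theta'(1-u)\big)$. Formula (2.2) gives
$$p^*=\frac{2\theta'(1)}{\theta'(0)+\theta'(1)}.$$
The comparison between the fidelities is now reversed. In the setting of Corollary 4.5, the convex $\ell_1$-TV model is exact at every density $p<1$. Every nonlinear concave fidelity has $p^*<1$, and above this density it has spurious local minimizers for some images. This does not imply that its global minimizer is wrong.

## 7 Conclusion

We have identified the noise density below which TV deblurring with a concave fidelity has the true image as its only stationary point. Below this density the inexact proximal MM method recovers the image from any feasible starting point at a linear rate. Above it, spurious local minimizers occur for some images. Under random-valued noise, the exponential fidelity can be tuned to any density below one, whereas the $\ell_1$ fidelity stops at one half.

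The guarantees are high-resolution results with large constants, and they do not cover the small kernels in the experiments of [12]. For random-valued noise the constants grow exponentially in $1/(1-p)$, and Proposition 6.1 shows that the margin $\kappa/M$ must shrink at such a rate. The scene is assumed to have a uniform background, and exact recovery is proved only for the anisotropic TV. We leave open the case of curved edges under a blur of polylogarithmic width, and that of kernels such as the out-of-focus disk.
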